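\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,theorem,natbib,hyperref}

\theoremstyle{change}
\theorembodyfont{\slshape}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theorembodyfont{\upshape\small}
\newtheorem{bsp}[thm]{Example}
\newtheorem{bem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\par\smallskip\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbq}{\mathbb{Q}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbc}{\mathbb{C}}
\newcommand{\bbt}{\mathbb{T}}
\newcommand{\bbk}{\mathbb{K}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
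\parindent 0cm

\title{Arithmetic Limits to ARMA Autocorrelations of Mixing Integer-valued Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Mean-preserving rounding turns an ARMA recursion into a model for $\bbz$-valued time series, but its rounding noise fills in the zeros of the spectral density. We determine when an integer-valued process of any construction can avoid this distortion. A stationary, strongly mixing $\bbz$-valued process with the autocorrelations of a given causal ARMA model exists if and only if all roots of the MA polynomial on the unit circle are algebraic numbers. Geometric mixing together with a finite moment of order greater than two is possible if and only if, in addition, Galois conjugate points of the circle have equal multiplicities as roots. If the first condition holds and the second fails, the best mixing rate of a bounded process has exact order $n^{-(2s+1)}$ for an explicit integer $s\geq 0$. We also find the exact order under polynomial tail bounds of exponent greater than two, and we characterize the finitely dependent case. For example, every bounded stationary integer-valued process with the autocorrelations of $\epsilon_t-\sqrt2\,\epsilon_{t-1}+\epsilon_{t-2}$ has mixing coefficients $\alpha(n)\geq c/n$, and this order is attained.
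\end{abstract}

\section{Introduction}
\label{secIntro}
A recurring aim in modeling time series with range $\bbz$ is to retain the autocorrelation function (acf) of an ordinary autoregressive moving-average (ARMA) model. To this end, the ARMA recursion has been combined with signed thinning \citep{kim08}, with deterministic rounding \citep{kachour14}, and with random rounding \citep{liu13}. The mean-preserving rounded ARMA (MRARMA) model of \citet{weiss24} comes particularly close. It satisfies the ordinary Yule--Walker equations at all positive lags, and its variance equation differs from the ordinary one by a term $v\in[0,1/4]$. If $v>0$, however, its spectral density has no zeros. It then cannot have the acf of an ARMA model with an MA root on the unit circle, whatever orders and coefficients are chosen. One may ask whether a better operator, or an entirely different construction, could remove this restriction.
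\medskip

Two kinds of spectral restrictions on discrete-valued processes are known. First, \citet{bns17} showed that a stationary integer-valued process with a gap in its spectrum is periodic; see \citet{bsw18} for exponentially deep zeros and \citet{lr25} for random fields. These results do not concern zeros of finite order, which are the only ones that an ARMA model can have. Second, zeros of finite order have been studied in coding theory, and this is the closest earlier work. For signals generated by finite-state diagrams, \citet{marcus87} characterized a spectral zero at a root of unity by a coboundary condition, and they deduced an algebraic description of the zeros that occur together. Higher-order zeros are treated by \citet{karabed91} and \citet{elef91}; also see \citet{petersen86} for related constrained systems. A finite state space, however, is too narrow a framework for time series models, and it already excludes MRARMA processes with unbounded innovations.
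\medskip

In this article, we make no structural assumption, and we determine all causal ARMA acfs that a strongly mixing $\bbz$-valued process can have. The answer depends on the arithmetic of the MA roots on the unit circle. A transcendental root is impossible. An algebraic root is always possible, but it forces roots at its Galois conjugates on the circle unless the process mixes slowly or has heavy tails. We determine this trade-off up to constant factors. The main step is to prove that, under strong mixing, the transfer function of a twisted coboundary is countably valued, so that field embeddings can be applied to it. The matching examples use mean-preserving rounding once more, now applied before an integer filter.
\medskip

Section~\ref{secRounding} describes the effect of rounding on the spectrum. Section~\ref{secMain} contains the two main theorems. In Section~\ref{secExamples}, we apply them to MA$(2)$ models and derive a consequence for invertible models. Section~\ref{secConclusions} concludes. The impossibility results and lower bounds are proved in Appendix~\ref{appLower}, and the processes attaining them are constructed in Appendix~\ref{appUpper}.

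\section{The Spectral Cost of Mean-preserving Rounding}
\label{secRounding}
Let $\bbt=\{z\in\bbc:|z|=1\}$. Spectral densities are taken with respect to normalized arc length~$\lambda$ on~$\bbt$, and $B$ is the backshift operator. Throughout,
$$
\phi(z)=1-\phi_1z-\ldots-\phi_pz^p,\qquad \theta(z)=1+\theta_1z+\ldots+\theta_qz^q
$$
are real polynomials, and $\phi(z)\neq0$ for $|z|\leq1$ (causality). No condition is imposed on the roots of~$\theta$. Up to a constant factor, the ordinary ARMA model has the spectral density
\begin{equation}
\label{target}
f(z)\ =\ |\theta(z)/\phi(z)|^2,\qquad z\in\bbt.
\end{equation}
For $x\in\bbr$, the mean-preserving rounding $\langle x\rangle$ is the random integer that takes the value $j\in\bbz$ with probability $(1-|j-x|)_+$. The error $\langle x\rangle-x$ has mean zero, modulus less than one, and variance at most~$1/4$. If $u$ is a real polynomial of degree less than~$\ell$, let $\langle u\rangle$ be obtained by rounding its coefficients independently. Since the errors are uncorrelated,
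\begin{equation}
\label{roundpoly}
\e\,\big|\langle u\rangle(z)\big|^2\ =\ |u(z)|^2+v(u)\quad\text{for } z\in\bbt,\qquad 0\leq v(u)\leq\ell/4,
\end{equation}
where $v(u)$ does not depend on~$z$.
\medskip

Such a constant also appears in the MRARMA model
\begin{equation}
\label{mrarma}
X_t=\epsilon_t+\langle Z_{t-1}\rangle,\qquad Z_{t-1}=\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\theta_j\epsilon_{t-j},
\end{equation}
whose innovations $\epsilon_t$ are i.\,i.\,d.\ integers with variance $\sigma_\epsilon^2\in(0,\infty)$. Indeed, $\phi(B)X_t=\theta(B)\epsilon_t+R_t$ with $R_t=\langle Z_{t-1}\rangle-Z_{t-1}$. In a stationary solution, $(R_t)$ is white noise with some variance $v\in[0,1/4]$, and it is uncorrelated with~$(\epsilon_t)$. The spectral density therefore equals
\begin{equation}
\label{floor}
\sigma_\epsilon^2\,f(z)\ +\ v/|\phi(z)|^2.
\end{equation}
For $q=0$, this is a multiple of~$f$. If $\theta$ is not constant and $v>0$, it is the spectral density of an ARMA model with different MA coefficients, and it has no zero. Our question is when some integer-valued process does have a multiple of~$f$ as its spectral density.

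\section{Attainable ARMA Autocorrelations}
\label{secMain}

\subsection{Definitions}
A \emph{$\bbz$-model of~$f$} is a strictly stationary $\bbz$-valued process $(X_t)_{t\in\bbz}$ with finite variance whose spectral density is a positive multiple of~$f$. Equivalently, it has the acf of the ARMA model $(\phi,\theta)$. Its mean, variance and marginal distribution are not prescribed, and it need not satisfy a recursion.
\medskip

Let $\cF_{\leq n}$ and $\cF_{\geq n}$ be the completed $\sigma$-fields generated by $(X_t)_{t\leq n}$ and $(X_t)_{t\geq n}$, and put
$$
\alpha(n)=\sup\big\{|P(A\cap A')-P(A)P(A')|:\ A\in\cF_{\leq0},\ A'\in\cF_{\geq n}\big\}.
$$
Let $\beta(n)$ be the total variation distance between the joint law of $(X_t)_{t\leq0}$ and $(X_t)_{t\geq n}$ and the product of their laws. Both sequences are non-increasing, and $\alpha(n)\leq\beta(n)$. The process is \emph{strongly mixing} if $\alpha(n)\to0$, \emph{absolutely regular} if $\beta(n)\to0$, and \emph{finitely dependent} if $\alpha(n)=0$ for some~$n$. For instance, every function of a stationary, irreducible and aperiodic Markov chain on a countable state space is absolutely regular \citep[see][]{bradley05}.
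\medskip

For $\zeta\in\bbt$, let $m(\zeta)\geq0$ be the multiplicity of $\zeta$ as a root of~$\theta$. Our first condition is the following.
\begin{itemize}
\item[(A)] Every $\zeta\in\bbt$ with $m(\zeta)>0$ is an algebraic number.
\end{itemize}
Under (A), let $G$ be a non-zero integer polynomial of least degree that vanishes at each $\zeta\in\bbt$ to order at least~$m(\zeta)$. It is unique up to a constant factor, and it is a product of powers of minimal polynomials. Its multiplicity $m^*(\zeta')$ at a complex root~$\zeta'$ is the maximum of $m(\zeta)$ over those $\zeta\in\bbt$ that are Galois conjugate to~$\zeta'$, that is, have the same minimal polynomial over~$\bbq$. We put $m^*=0$ away from the roots of~$G$, and
$$
\cD\ =\ \{\zeta\in\bbt:\ m(\zeta)<m^*(\zeta)\}.
$$
This finite set is closed under complex conjugation. The two remaining conditions are successively stronger.
\begin{itemize}
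\item[(B)] Condition (A) holds and $\cD$ is empty, so Galois conjugate points of~$\bbt$ have the same multiplicity~$m$.
\item[(C)] Condition (A) holds and $f/|G|^2$ is a trigonometric polynomial.
\end{itemize}
If $\theta$ has no root on~$\bbt$, then $G$ is constant and (B) holds.

\subsection{Existence of Mixing Models}
Each of the three conditions corresponds to one level of weak dependence.

\begin{thm}
\label{thmExistence}
Let $f$ be given by \eqref{target}.
\begin{itemize}
\item[(1)] A strongly mixing $\bbz$-model of~$f$ exists if and only if (A) holds. In this case, there is a bounded and absolutely regular one.
\item[(2)] A $\bbz$-model of~$f$ with $\e|X_0|^k<\infty$ for some $k>2$, and with $\alpha(n)$ decaying faster than every power of~$n$, exists if and only if (B) holds. In this case, there is a bounded one with geometrically decaying~$\beta(n)$.
\item[(3)] A finitely dependent $\bbz$-model of~$f$ exists if and only if (C) holds. In this case, there is a bounded one.
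\end{itemize}
\end{thm}
Necessity is proved in Appendix~\ref{appLower} and sufficiency in Appendix~\ref{appUpper}. Since a bounded process can be shifted to be non-negative, the theorem also holds for count time series.

\begin{bem}
Finiteness of the range is not the cause of these restrictions. If the $\epsilon_t$ are independent fair signs, then $\theta(B)\epsilon_t$ is finitely valued and finitely dependent for every~$\theta$. This distinguishes Theorem~\ref{thmExistence} from the results of \citet{bsw18}, which apply to any finite set of values. The link between Galois conjugate zeros in part~(2) has its finite-state precursor in \citet{marcus87}. Part~(1) shows that this link does not extend to all bounded, absolutely regular processes.
\end{bem}

\begin{bem}
\label{remFeedback}
Ergodicity alone imposes no restriction, as the classical error-feedback device of signal processing shows. In \eqref{mrarma}, let the $\epsilon_t$ be fair signs, and replace $\epsilon_{t-j}$ in $Z_{t-1}$ by~$e_{t-j}$, where $e_t=X_t-Z_{t-1}$. Then $\phi(B)X_t=\theta(B)e_t$, and the $e_t$ are martingale differences with $|e_t|\leq2$ and variance at least one. The vector $(X_t,\ldots,X_{t-p},e_t,\ldots,e_{t-q})$ is a Feller chain, because the rounding probabilities are continuous. It stays bounded when started at zero, so it has an ergodic invariant law by the Krylov--Bogolyubov theorem and ergodic decomposition. This gives a bounded ergodic $\bbz$-model of every~$f$. By Theorem~\ref{thmExistence}, this process is not strongly mixing if (A) fails.
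\end{bem}

\subsection{Optimal Mixing Rates}
We now quantify the gap between (A) and~(B). For $2<k<\infty$, we say that a process has \emph{tails of order~$k$} if $P(|X_0|>x)=O(x^{-k})$ as $x\to\infty$. This holds, in particular, if $\e|X_0|^k<\infty$. Having tails of order~$\infty$ means being bounded.

\begin{thm}
\label{thmRate}
Suppose that (A) holds and (B) fails. Let $2<k\leq\infty$, and define
\begin{equation}
\label{exponent}
s=\min_{\zeta\in\cD}m(\zeta),\qquad a=(2s+1)\,\frac{k}{k-2},
\end{equation}
where $a=2s+1$ if $k=\infty$. Then:
\begin{itemize}
\item[(1)] For every $\bbz$-model of~$f$ with tails of order~$k$, there is $c>0$ such that $\alpha(n)\geq c\,n^{-a}$ for all $n\geq1$.
\item[(2)] There is a $\bbz$-model of~$f$ with tails of order~$k$ and $\beta(n)=O(n^{-a})$.
\item[(3)] If only finite variance is required, there is a $\bbz$-model of~$f$ with geometrically decaying~$\beta(n)$.
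\end{itemize}
\end{thm}
Part~(1) is proved in Appendix~\ref{appRate}, and parts (2) and~(3) in Appendix~\ref{appUpper}. Thus, $n^{-a}$ is the optimal order for both mixing coefficients. Part~(3) shows that $k>2$ is needed in Theorem~\ref{thmExistence}\,(2).

\begin{bem}
The proof shows that at a point of~$\cD$, certain twisted partial sums have to be tight although their variance grows linearly. For ordinary partial sums, such behavior was constructed by \citet{herrndorf83} and \citet{bradley89} to obtain counterexamples to the central limit theorem. Bradley's example is bounded with $\beta(n)=O(1/n)$, and our exponent $k/(k-2)$ for $s=0$ is the familiar borderline from that theory \citep[see][]{bradley07}. We borrow from these examples the use of rare blocks on many scales. What Theorem~\ref{thmRate} adds is that integer values and a prescribed ARMA acf can force this behavior, and that the acf can be matched exactly at the optimal rate.
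\end{bem}

\section{Examples and Consequences}
\label{secExamples}

\subsection{Second-order Moving Averages}
All cases already occur for $\phi=1$ and $\theta(z)=1-bz+z^2$ with $|b|<2$. The only non-zero autocorrelations at positive lags are $\rho(1)=-2b/(2+b^2)$ and $\rho(2)=1/(2+b^2)$. The roots $\zeta,\bar\zeta$ lie on~$\bbt$ and satisfy $\zeta+1/\zeta=b$, so (A) holds exactly if $b$ is algebraic.
\medskip

In that case, $\zeta$ is not real and hence has degree two over~$\bbq(b)$. So $G$ is a multiple of $\prod_{b'}(1-b'z+z^2)$, where $b'$ runs through the Galois conjugates of~$b$. A factor has roots on~$\bbt$ exactly if $b'\in[-2,2]$. Hence, (B) means that $b$ is its only conjugate in $[-2,2]$, and otherwise $s=0$. By comparing degrees, (C) means that $b$ is rational. The resulting classification is given in Table~\ref{tabMA2}.

\begin{table}[ht]
\centering\small
\caption{Weakest possible dependence of a bounded stationary $\bbz$-valued process with the acf of $\epsilon_t-b\,\epsilon_{t-1}+\epsilon_{t-2}$, where $|b|<2$.}
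\label{tabMA2}
\smallskip
\begin{tabular}{p{5.2cm}cp{5.2cm}}
\toprule
Coefficient $b$ & Example & Best possible behavior\\
\midrule
rational & $3/2$ & finitely dependent\\[1ex]
algebraic and irrational, no other conjugate in $[-2,2]$ & $\sqrt[3]{2}$ & geometrically mixing, never finitely dependent\\[1ex]
algebraic, another conjugate in $[-2,2]$ & $\sqrt2$, $\sqrt3$ & mixing at rate $1/n$, never faster\\[1ex]
transcendental & $\pi/2$ & ergodic, never strongly mixing\\
\bottomrule
\end{tabular}
\end{table}

\begin{bsp}
The filter $1-\sqrt3\,B+B^2$ removes the annual sinusoid from monthly data. Applied to white noise, it produces an acf that vanishes beyond lag~2. Nevertheless, every stationary $\bbz$-valued process with this acf and a finite fourth moment has $\alpha(n)\geq c\,n^{-2}$, and every bounded one has $\alpha(n)\geq c/n$. Larger values of~$s$ occur as well: the polynomial $\theta(z)=(1-\sqrt2\,z+z^2)(1+z^4)^s$ has $\cD=\{e^{\pm3\pi\im/4}\}$, with multiplicity~$s$ at both points.
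\end{bsp}

\begin{bsp}
For $b=\sqrt[3]2$, a $\bbz$-model can be obtained from \eqref{mrarma}. Here, $G(z)=(1+z^2)^3-2z^3$, and $G/\theta$ has degree four and no root on~$\bbt$. Reflecting its inner roots in~$\bbt$ gives a causal polynomial~$\phi_*$ whose modulus on~$\bbt$ is proportional to~$|G/\theta|$. Let $(W_t)$ be a stationary solution of \eqref{mrarma} with AR polynomial~$\phi_*$ and no MA part. By \eqref{floor},
$$
X_t\ =\ W_t+3W_{t-2}-2W_{t-3}+3W_{t-4}+W_{t-6}
$$
has exactly the required MA$(2)$ acf. By Theorem~\ref{thmExistence}\,(3), neither this process nor any other $\bbz$-model of this acf is finitely dependent.
\end{bsp}

\subsection{Invertible Models}
Every invertible model satisfies~(B). But once bounds on moments and mixing are fixed, the obstruction reaches into the invertible region.

\begin{cor}
\label{corOpen}
Fix $k\in(2,\infty)$, constants $K,\eta>0$, and a sequence $\bar\alpha(n)\to0$. Let $\mathcal C$ be the class of strictly stationary $\bbz$-valued processes with $\e|X_0|^k\leq K$, $\V[X_0]\geq\eta$, and $\alpha(n)\leq\bar\alpha(n)$ for all~$n$. Suppose that either (A) fails, or (A) holds, (B) fails and $\liminf_n n^a\bar\alpha(n)=0$. Then $(\phi,\theta)$ has a neighborhood in $\bbr^{p+q}$ in which no ARMA model shares its acf with a process from~$\mathcal C$. If $\theta$ has no root with $|z|<1$, this neighborhood contains a non-empty open set of causal and invertible models.
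\end{cor}
The proof is given in Appendix~\ref{appOpen}.

\section{Conclusions and Future Research}
\label{secConclusions}
We characterized the causal ARMA acfs that are attainable by strongly mixing $\bbz$-valued processes, and we found the optimal mixing rates in the case where a Galois conjugate root is missing or has too low a multiplicity. This settles how far the distortion \eqref{floor} of the MRARMA model can be avoided. If geometric mixing and a moment of order greater than two are required, it can be avoided exactly under condition~(B).
\medskip

Several questions remain. First, Corollary~\ref{corOpen} rests on compactness and gives no estimate of the size of the excluded neighborhood. Second, our block construction is designed to match the acf, and we do not know whether the optimal rates are compatible with a linear conditional mean. Finally, the corresponding classification for multivariate series and random fields would be of interest.

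\begin{thebibliography}{99}\small

\bibitem[Borichev et al.(2017)]{bns17}
Borichev, A., Nishry, A., Sodin, M. (2017). Entire functions of exponential type represented by pseudo-random and random Taylor series. \emph{Journal d'Analyse Math\'ematique} 133. arXiv:1409.2736.

\bibitem[Borichev et al.(2018)]{bsw18}
Borichev, A., Sodin, M., Weiss, B. (2018). Spectra of stationary processes on $\bbz$. In \emph{50 Years with Hardy Spaces}, Birkh\"auser. arXiv:1701.03407.

\bibitem[Bradley(1989)]{bradley89}
Bradley, R.C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. \emph{Probability Theory and Related Fields} 81, 1--10.

\bibitem[Bradley(2005)]{bradley05}
Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys} 2, 107--144.

\bibitem[Bradley(2007)]{bradley07}
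Bradley, R.C. (2007). \emph{Introduction to Strong Mixing Conditions}, Vols.\ 1--3. Kendrick Press.

\bibitem[Eleftheriou and Cideciyan(1991)]{elef91}
Eleftheriou, E., Cideciyan, R.D. (1991). On codes satisfying $M$th-order running digital sum constraints. \emph{IEEE Transactions on Information Theory} 37, 1294--1313.

\bibitem[Herrndorf(1983)]{herrndorf83}
Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Annals of Probability} 11, 809--813.

\bibitem[Ibragimov and Linnik(1971)]{il71}
Ibragimov, I.A., Linnik, Yu.V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

\bibitem[Janson(2015)]{janson15}
Janson, S. (2015). On degenerate sums of $m$-dependent variables. \emph{Journal of Applied Probability} 52. arXiv:1312.1563.

\bibitem[Kachour(2014)]{kachour14}
Kachour, M. (2014). On the rounded integer-valued autoregressive process. \emph{Communications in Statistics -- Theory and Methods} 43, 355--376.

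\bibitem[Karabed and Siegel(1991)]{karabed91}
Karabed, R., Siegel, P.H. (1991). Matched spectral-null codes for partial-response channels. \emph{IEEE Transactions on Information Theory} 37, 818--855.

\bibitem[Katznelson(2004)]{katz04}
Katznelson, Y. (2004). \emph{An Introduction to Harmonic Analysis}, 3rd edition. Cambridge University Press.

\bibitem[Kim and Park(2008)]{kim08}
Kim, H.-Y., Park, Y. (2008). A non-stationary integer-valued autoregressive model. \emph{Statistical Papers} 49, 485--502.

\bibitem[Lachi\`eze-Rey(2025)]{lr25}
Lachi\`eze-Rey, R. (2025). Maximal rigidity of random measure and uniqueness pairs: stealthy processes, quasicrystals and periodicity. arXiv:2512.10686.

\bibitem[Leonov(1961)]{leonov61}
Leonov, V.P. (1961). On the dispersion of time-dependent means of a stationary stochastic process. \emph{Theory of Probability and Its Applications} 6, 87--93.

\bibitem[Liu and Yuan(2013)]{liu13}
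Liu, T., Yuan, X. (2013). Random rounded integer-valued autoregressive conditional heteroskedastic process. \emph{Statistical Papers} 54, 645--683.

\bibitem[Marcus and Siegel(1987)]{marcus87}
Marcus, B.H., Siegel, P.H. (1987). On codes with spectral nulls at rational submultiples of the symbol frequency. \emph{IEEE Transactions on Information Theory} 33, 557--568.

\bibitem[Mat\'ern(1986)]{matern86}
Mat\'ern, B. (1986). \emph{Spatial Variation}, 2nd edition. Springer.

\bibitem[Petersen(1986)]{petersen86}
Petersen, K. (1986). Chains, entropy, coding. \emph{Ergodic Theory and Dynamical Systems} 6, 415--448.

\bibitem[Wei\ss{} and Zhu(2024)]{weiss24}
Wei\ss, C.H., Zhu, F. (2024). Mean-preserving rounding integer-valued ARMA models. \emph{Journal of Time Series Analysis}. arXiv:2402.15772.

\end{thebibliography}

\appendix\small

\section{Proofs of Necessity and of the Lower Bound}
\label{appLower}
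In both appendices, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Division by Polynomials}
Let $(X_t)$ be a strongly mixing $\bbz$-model with mean~$\mu$ and spectral density~$c_0f$. We work on the canonical sequence space, so that $B$ acts on all random variables, and we write $Y_t=B^{-t}Y$. Identities between random variables hold almost surely.
\medskip

Let $\cL$ be the set of complex random variables~$Y$ that are, for some integer $r\geq0$, measurable with respect to both $\cF_{\leq r}$ and~$\cF_{\geq-r}$. No integrability is required. The set $\cL$ contains~$X_0$, and it is closed under shifts and under Borel functions of finitely many elements. For $Y\in\cL$ and $n>2r$,
\begin{equation}
\label{mixY}
|P(A\cap A')-P(A)P(A')|\ \leq\ \alpha(n-2r)\qquad\text{for } A\in\sigma(Y_0),\ A'\in\sigma(Y_n).
\end{equation}
We say that a complex polynomial~$g$ \emph{divides~$X$} if $X_0-g(B)Y$ is constant for some $Y\in\cL$. In this case, every factor of~$g$ divides~$X$ as well.
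\medskip

The first lemma is a twisted, higher-order form of the coboundary theorem of \citet{leonov61}. For the measurability from both sides in the untwisted case, see \citet[Theorem~8.6]{bradley07} and \citet{janson15}.

\begin{lem}
\label{lemCob}
Let $\zeta\in\bbt$, $\omega=1/\zeta$ and $m=m(\zeta)$. There is a centered, square-integrable $Y\in\cL$ with $X_0-\mu=(1-\omega B)^mY$, and $(Y_t)$ has a bounded spectral density.
\end{lem}

\begin{proof}
The map $z^j\mapsto X_{-j}-\mu$, $j\in\bbz$, extends to an isometry from $L^2(c_0f\,d\lambda)$ into $L^2(P)$, and it turns multiplication by~$z$ into~$B$. Since $f(z)/|1-\omega z|^{2m}$ is bounded, we can take for~$Y$ the image of $(1-\omega z)^{-m}$. It remains to show that $Y\in\cL$.

For $\varrho>0$ and $z\in\bbt$, we have $|1-\varrho\omega z|^2=(1-\varrho)^2+\varrho|1-\omega z|^2$. By dominated convergence, $(1-\varrho\omega z)^{-m}\to(1-\omega z)^{-m}$ in $L^2(f\,d\lambda)$ as $\varrho\to1$. For $\varrho<1$, the approximating function is a uniformly convergent power series in~$z$, so $Y$ is $\cF_{\leq0}$-measurable. For $\varrho>1$, it is a uniformly convergent power series in~$1/z$, so $Y$ is also $\cF_{\geq0}$-measurable.
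\end{proof}

We call a random variable \emph{discrete} if its law is concentrated on a countable set. The next lemma takes the place of a finite state space.

\begin{lem}
\label{lemDiscrete}
If $Y\in\cL$, $\omega\neq0$, and $(1-\omega B)Y$ is discrete, then $Y$ is discrete.
\end{lem}

\begin{proof}
Let $\bbk\subset\bbc$ be the countable field generated by $\omega$ and the atoms of $(1-\omega B)Y$. Then $Y_n-\omega^nY_0\in\bbk$ for all $n\geq1$. The set
$$
S=\{y\in\bbc:\ P(Y_0\in y+\bbk)>0\}
$$
is a countable union of cosets of~$\bbk$, so it is countable. As $\{Y_0\in y+\bbk\}=\{Y_1\in\omega y+\bbk\}$, stationarity gives $\omega S=S$, and hence $\{Y_0\in S\}=\{Y_1\in S\}$. Strong mixing implies ergodicity, so this event has probability zero or one. If the probability is one, we are done. Otherwise $Y_0$ has no atoms, since every atom lies in~$S$. We show that this contradicts strong mixing.

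Fix $n>2r$, and let $Y^*$ be an independent copy of~$Y_0$. Since $Y_0\neq Y^*$ almost surely, Fubini's theorem yields $w\in\bbt$ such that $\mathrm{Re}\big(w\omega^n(Y_0-Y^*)\big)\neq0$ almost surely. Put $U=\mathrm{Re}(w\omega^nY_0)$ and $U'=\mathrm{Re}(wY_n)$. Then $U$ has no atoms, whereas $D=U'-U$ is discrete.

We use two classical facts about characteristic functions \citep[Chapter~VI]{katz04}. By Wiener's theorem, the average of $|\e e^{\im\xi U}|^2$ over $|\xi|\leq T$ tends to zero as $T\to\infty$. So the set of $\xi\in\bbr$ with $|\e e^{\im\xi U}|\geq1/4$ has density zero. On the other hand, $\xi\mapsto\e e^{\im\xi D}$ is uniformly almost periodic and equals one at $\xi=0$. It is thus within $1/8$ of one on a relatively dense set. By uniform continuity, the set where its modulus exceeds $3/4$ has positive lower density. For a $\xi$ in the second set but not in the first,
$$
\big|\e[e^{\im\xi U'}e^{-\im\xi U}]-\e[e^{\im\xi U'}]\,\e[e^{-\im\xi U}]\big|\ \geq\ \tfrac34-\tfrac14\ =\ \tfrac12.
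$$
By \eqref{mixY}, real functions of $Y_0$ and of $Y_n$ that are bounded by one have covariance at most $4\alpha(n-2r)$ in modulus \citep[Theorem~17.2.1]{il71}. Splitting into real and imaginary parts bounds the left-hand side by $16\alpha(n-2r)$. Hence, $\alpha(n-2r)\geq1/32$ for all $n>2r$, a contradiction.
\end{proof}

\begin{lem}
\label{lemGalois}
Condition (A) holds, and $G$ divides~$X$.
\end{lem}

\begin{proof}
Let $\zeta\in\bbt$ have $m=m(\zeta)\geq1$, and take $\omega$ and $Y$ from Lemma~\ref{lemCob}. Applying Lemma~\ref{lemDiscrete} $m$ times shows that $V=(1-\omega B)^{m-1}Y$ and $Y$ are discrete.

Suppose that $\zeta$, and hence~$\omega$, is transcendental. By telescoping,
$$
\sum_{t=1}^n\omega^{n-t}(X_t-\mu)\ =\ V_n-\omega^nV_0.
$$
Different integer vectors $(X_1,\ldots,X_n)$ give different values on the left. Let $y$ be an atom of~$V$, with mass $\delta>0$. Then $(X_1,\ldots,X_n)$ is constant on the event $\{V_0=V_n=y\}$, whose probability tends to~$\delta^2$ by \eqref{mixY}.

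But $\vartheta=\max_xP(X_0=x)<1$, because $X_0$ has positive variance. Looking only at the times $N,2N,\ldots,jN$, we see that for $n\geq jN$, every value of $(X_1,\ldots,X_n)$ has probability at most $\vartheta^j+j\alpha(N)$. This is less than $\delta^2/2$ if first $j$ and then $N$ is chosen large. The contradiction proves~(A).

Now let $\zeta'\in\bbc$ be any Galois conjugate of~$\zeta$, and let $\bbk$ be the countable field generated by $\zeta$, $\mu$ and the atoms of~$Y$. Since $\bbc$ is algebraically closed and has infinite transcendence degree over~$\bbq$, the embedding of $\bbq(\zeta)$ that sends $\zeta$ to~$\zeta'$ extends to an embedding $\iota:\bbk\to\bbc$. As $Y$ is discrete, $\iota(Y)$ is a Borel function of~$Y$ and belongs to~$\cL$. We apply $\iota$ to the identity of Lemma~\ref{lemCob}. Since $\iota$ fixes the integers, we obtain
$$
X_0-\iota(\mu)\ =\ (1-B/\zeta')^m\,\iota(Y).
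$$
It follows that $(z-\zeta')^{m^*(\zeta')}$ divides~$X$ for every complex root $\zeta'$ of~$G$.

Finally, suppose that coprime polynomials $g_1,g_2$ divide~$X$, with corresponding variables $Y^{(1)},Y^{(2)}\in\cL$. Choose polynomials $u_1,u_2$ with $u_1g_1+u_2g_2=1$. Then, up to an additive constant,
$$
X_0\ =\ (u_1g_1)(B)X_0+(u_2g_2)(B)X_0\ =\ (g_1g_2)(B)\,\big(u_1(B)Y^{(2)}+u_2(B)Y^{(1)}\big).
$$
So $g_1g_2$ divides~$X$. By induction, $G$ divides~$X$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thmExistence}\,(1) and (3)]
Part~(1) is contained in Lemma~\ref{lemGalois}. For part~(3), let $(X_t)$ be finitely dependent. If $Y\in\cL$ and $(1-\omega B)Y\in L^2$, then $Y_n-\omega^nY_0\in L^2$ for all $n\geq1$. For large~$n$, the two terms are independent by \eqref{mixY}, so Fubini's theorem gives $Y\in L^2$.

By Lemma~\ref{lemGalois}, $X_0-G(B)W$ is constant for some $W\in\cL$. Passing to real parts, we may take $W$ real. Since $G(0)\neq0$, the polynomial $G$ is a constant times a product of factors $1-\omega z$. Repeated use of the previous paragraph shows that $W\in L^2$. By \eqref{mixY}, only finitely many autocovariances of $(W_t)$ are non-zero, so its spectral density~$f_W$ is a trigonometric polynomial. As $c_0f=|G|^2f_W$, condition~(C) holds.
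\end{proof}

\subsection{Proof of Theorem~\ref{thmRate}\,(1)}
\label{appRate}
If the process is not strongly mixing, the claim follows from the monotonicity of~$\alpha$. So assume that it is strongly mixing. Choose $\zeta\in\cD$ with $m(\zeta)=s$, and put $\omega=1/\zeta$. Then $\omega\neq1$, because $\zeta$ has a Galois conjugate different from itself. Since $m^*(\zeta)\geq s+1$, Lemma~\ref{lemGalois} gives $Y\in\cL$ with
\begin{equation}
\label{oneMore}
X_0-\mu\ =\ (1-\omega B)^{s+1}Y.
\end{equation}
Here, we used $\omega\neq1$ to adjust the constant by adding a constant to~$Y$. For $y>0$, let $H_t=\min\{|Y_t|,y\}$. We estimate $\e H_0^2$ from above and from below.
\medskip

\emph{Upper estimate.} The operator $1-\omega B$ is injective on~$\cL$. Indeed, if $(1-\omega B)V=0$, then $\sigma(V_n)=\sigma(V_0)$ for all~$n$. By \eqref{mixY}, $V$ is constant, and the constant is zero because $\omega\neq1$. Consequently, $V=(1-\omega B)Y$ coincides with the variable that Lemma~\ref{lemCob} provides for~$\zeta$. It is therefore centered with a bounded spectral density. Since $|\omega|=1$, we get
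$$
\e(H_j-H_0)^2\ \leq\ \e|Y_j-\omega^jY_0|^2\ =\ \e\Big|\sum_{t=1}^j\omega^{j-t}V_t\Big|^2\ \leq\ Cj.
$$
Writing $H_t=\int_0^y\mathbf 1_{\{|Y_t|>x\}}\,dx$ and using \eqref{mixY}, we also have $\Cov[H_0,H_j]\leq y^2\alpha(j-2r)$ for $j>2r$. Thus,
$$
\V[H_0]\ =\ \tfrac12\,\e(H_j-H_0)^2+\Cov[H_0,H_j]\ \leq\ Cj+y^2\alpha(j-2r).
$$
Choose $M$ with $P(|Y|\leq M)\geq1/2$. Then $\V[H_0]\geq\frac12(\e H_0-M)_+^2$, which implies $\e H_0^2\leq2M^2+5\,\V[H_0]$. Altogether, there is a constant~$C_1$ such that
\begin{equation}
\label{upperH}
\e H_0^2\ \leq\ C_1j+5y^2\alpha(j-2r)\qquad\text{for all } y>0 \text{ and } j>2r.
\end{equation}

\emph{Lower estimate.} By \eqref{oneMore}, for $n\geq1$,
\begin{equation}
\label{Delta}
\Delta\ :=\ (1-\omega^nB^n)^{s+1}Y\ =\ \Big(\sum_{l=0}^{n-1}\omega^lB^l\Big)^{s+1}(X_0-\mu).
\end{equation}
On the arc $\omega z=e^{\im x}$ with $|x|\leq1/n$, we have $|\sum_{l<n}(\omega z)^l|\geq n\cos 1\geq n/2$. For large~$n$, we also have $f(z)\geq c|x|^{2s}$ on this arc. Integration over the arc gives $\e|\Delta|^2\geq c\,n^{2s+2}\,n^{-2s-1}$. So there is $c_1>0$ with $\|\Delta\|_2\geq c_1\sqrt n$ for all large~$n$.

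We split $|\Delta|$ into $\min\{|\Delta|,y\}$ and $(|\Delta|-y)_+$. The first expression in \eqref{Delta} yields
$$
\min\{|\Delta|,y\}\ \leq\ \sum_{l=0}^{s+1}\binom{s+1}{l}H_{-ln}.
$$
The second has the form $\sum_l\gamma_l(X_{-l}-\mu)$ with $\sum_l|\gamma_l|=n^{s+1}$. For $y=un^{s+1}$ with $u\geq1$, this yields $(|\Delta|-y)_+\leq\sum_l|\gamma_l|\,(|X_{-l}-\mu|-u)_+$. By Minkowski's inequality,
\begin{equation}
\label{split}
c_1\sqrt n\ \leq\ 2^{s+1}\|H_0\|_2+n^{s+1}\big\|(|X_0-\mu|-u)_+\big\|_2.
\end{equation}
If $k<\infty$, the last norm is at most $Cu^{1-k/2}$. We then take $u=C_2n^{(2s+1)/(k-2)}$, with $C_2$ so large that the last term of \eqref{split} is at most $c_1\sqrt n/2$. If $k=\infty$, that term vanishes for a large constant $u=C_2$. In both cases, there is $c_2>0$ such that, for all large~$n$,
\begin{equation}
\label{lowerH}
\e H_0^2\ \geq\ c_2n\qquad\text{if}\quad y^2=C_2^2\,n^{a+1}.
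\end{equation}

\emph{Conclusion.} Fix an integer $N\geq2C_1/c_2$, and use \eqref{upperH} and \eqref{lowerH} with $n=Nj$. For all large~$j$, we obtain
$$
C_1j\ \leq\ 5C_2^2\,(Nj)^{a+1}\,\alpha(j-2r).
$$
Hence, $\alpha(j-2r)\geq cj^{-a}$ for all large~$j$. Since $\alpha$ is non-increasing, $\alpha(n)\geq cn^{-a}$ follows for all $n\geq1$ after decreasing~$c$.\hfill$\square$
\medskip

Necessity in Theorem~\ref{thmExistence}\,(2) now follows. A process as described there forces (A) by Lemma~\ref{lemGalois}, and it has tails of some order $k>2$. If (B) failed, its mixing rate would contradict the bound just proved.

\subsection{Proof of Corollary~\ref{corOpen}}
\label{appOpen}
Suppose that processes $X^{(i)}\in\mathcal C$ have the acfs of ARMA models whose coefficients converge to those of $(\phi,\theta)$. By tightness, we may assume that their finite-dimensional distributions converge to those of a strictly stationary $\bbz$-valued process~$X$. As $\bbz$ is discrete, the convergence is in total variation on each finite time window. The bound $\bar\alpha(n)$ therefore carries over to events depending on finitely many coordinates, and then to all events by approximation.

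Fatou's lemma gives $\e|X_0|^k\leq K$. Since $k>2$, means and covariances converge by uniform integrability, so $\V[X_0]\geq\eta$. The functions \eqref{target} of the approximating models converge uniformly to~$f$. Thus, $X$ is a $\bbz$-model of~$f$ in~$\mathcal C$, which contradicts Theorem~\ref{thmExistence}\,(1) or Theorem~\ref{thmRate}\,(1), respectively.

For the last assertion, note that $\theta(\varrho z)$ has all its roots outside the closed unit disk if $0<\varrho<1$, and that causality and invertibility are open conditions.\hfill$\square$

\section{Construction of the Models}
\label{appUpper}
We assume (A) throughout. First, we write $f$ as a sum of squares of real multiples of~$G$. Then, we round these to integer multiples of~$G$. Finally, we place their coefficients as disjoint blocks on the time axis.

\subsection{A Sum of Squares}
We use the Fej\'er--Riesz theorem in the following form: a non-negative trigonometric polynomial of degree~$n$ that is invariant under $z\mapsto\bar z$ equals $|u|^2$ on~$\bbt$ for a real polynomial~$u$ of degree at most~$n$.

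\begin{lem}
\label{lemSquares}
There are $\kappa>0$ and real polynomials $u_1,u_2,\ldots$ with $\deg u_j=O(2^j)$ such that
\begin{equation}
\label{squares}
f\ =\ \kappa|G|^2+\sum_{j\geq1}|Gu_j|^2\qquad\text{on } \bbt\setminus\cD.
\end{equation}
The numbers $\delta_j=\int|Gu_j|\,d\lambda$ satisfy $\delta_j\leq C\,2^{-(s+1)j}$ if (B) fails, and $\delta_j\leq C\exp(-c_32^j)$ for some $c_3>0$ if (B) holds. If (C) holds, a single polynomial~$u_1$ suffices.
\end{lem}

\begin{proof}
Let $\theta_\circ$ and $G_\circ$ be the real polynomials obtained from $\theta$ and~$G$ by dividing out all factors $z-\zeta$ with $\zeta\in\bbt$. Then
$$
h\ :=\ \frac{f}{|G|^2}\ =\ \frac{|\theta_\circ|^2}{|\phi\,G_\circ|^2\ \prod_{\zeta\in\cD}|z-\zeta|^{2(m^*(\zeta)-m(\zeta))}}
$$
has a positive infimum on~$\bbt$. Fix $\kappa\in(0,\inf h)$. Under~(C), we apply the Fej\'er--Riesz theorem to $h-\kappa$ and are done.

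In general, put $\tau=|\phi G_\circ|^2/\max_\bbt|\phi G_\circ|^2$. Its values lie in $[\tau_0,1]$ for some $\tau_0>0$. On~$\bbt$, the normalized Fej\'er kernels $F_L(w)=|L^{-1}\sum_{l=0}^{L-1}w^l|^2$ satisfy $F_L(1)=1$ and
$$
F_{2L}(w)=\tfrac14|1+w^L|^2F_L(w)\leq F_L(w),\qquad F_L(w)\leq\min\Big\{1,\frac{4}{L^2|1-w|^2}\Big\}.
$$
Let $d=q+2$ and $Q_1=0$. For $L=2,4,8,\ldots$, define
$$
Q_L(z)\ =\ \big(1-(1-\tau(z))^L\big)\prod_{\zeta\in\cD}\big(1-F_L(\bar\zeta z)^d\big)^d.
$$
This is a trigonometric polynomial of degree $O(L)$ that is invariant under $z\mapsto\bar z$. Moreover, $0\leq Q_L\leq Q_{2L}\leq1$, and for $L\geq2$,
\begin{equation}
\label{Qtail}
1-Q_L(z)\ \leq\ (1-\tau_0)^L+d\sum_{\zeta\in\cD}F_L(\bar\zeta z)^d.
\end{equation}
In the ring of trigonometric polynomials, the first factor of~$Q_L$ is divisible by $|\phi G_\circ|^2$. The function $1-F_L(\bar\zeta z)^d$ is non-negative and vanishes at~$\zeta$, so it is divisible by $|z-\zeta|^2$. Since $d\geq m^*(\zeta)$, the product $hQ_L$ is a trigonometric polynomial of degree~$O(L)$. The Fej\'er--Riesz theorem thus gives real polynomials~$u_j$ of degree $O(2^j)$ with
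$$
|u_j|^2\ =\ (h-\kappa)\,(Q_{2^j}-Q_{2^{j-1}}),\qquad j\geq1.
$$
By \eqref{Qtail}, $Q_L\to1$ on $\bbt\setminus\cD$, so telescoping proves \eqref{squares}.

For $L=2^j\geq2$, we have $|Gu_{j+1}|^2\leq f\cdot(1-Q_L)$. Also, $\sqrt{f(z)}\leq C|z-\zeta|^s$ for each $\zeta\in\cD$, because $m(\zeta)\geq s$. Taking square roots in \eqref{Qtail} gives
$$
\delta_{j+1}\ \leq\ C(1-\tau_0)^{L/2}+C\sum_{\zeta\in\cD}\int|z-\zeta|^s\min\big\{1,(L|z-\zeta|)^{-d}\big\}\,d\lambda(z).
$$
Under~(B), the sum is empty. Otherwise, each integral is $O(L^{-s-1})$, since $d\geq s+2$.
\end{proof}

\subsection{Rounding the Blocks}
Let $\ell_j=\ell\,2^j$ for $j\geq0$, where the integer $\ell>\deg G$ is so large that $\ell_j>\deg G+\deg u_j$ for all $j\geq1$. Let $w_j>0$, $j\geq1$, be weights with $\sum_{j\geq1}w_j\ell_j<\infty$; they are specified in Appendix~\ref{appWeights}. Choose $M>0$ with $M^2\kappa>\frac14\sum_{j\geq1}w_j\ell_j$, and define the random integer polynomials
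$$
b_0=G,\qquad b_j=G\cdot\big\langle Mw_j^{-1/2}u_j\big\rangle\quad\text{for } j\geq1.
$$
Each $b_j$ has degree less than~$\ell_j$. By \eqref{roundpoly}, for $j\geq1$,
$$
w_j\,\e|b_j|^2\ =\ M^2|Gu_j|^2+w_jv_j|G|^2\qquad\text{with } 0\leq v_j\leq\ell_j/4.
$$
All rounding noise is thus a multiple of~$|G|^2$, and it can be absorbed by the first term of \eqref{squares}. With $w_0=M^2\kappa-\sum_{j\geq1}w_jv_j>0$, we obtain the exact identity
\begin{equation}
\label{exact}
\sum_{j\geq0}w_j\,\e|b_j|^2\ =\ M^2f\qquad\text{on } \bbt\setminus\cD.
\end{equation}
Every coefficient of a polynomial is bounded by its $L^1(\lambda)$-norm, and each rounding error has modulus less than one. Hence, the coefficients of~$b_j$ are bounded in modulus by
\begin{equation}
\label{height}
A_j\ =\ M\delta_jw_j^{-1/2}+A_0\qquad\text{for } j\geq1,
\end{equation}
and by $A_0$ for $j=0$, where $A_0$ is the sum of the absolute values of the coefficients of~$G$.

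\subsection{Placing the Blocks}
We keep the blocks disjoint by a variant of the hard-core thinning of \citet{matern86}.

\begin{lem}
\label{lemPlace}
There is a $\bbz$-model of~$f$ such that, for all $x>0$ and $n\geq1$,
$$
P(|X_0|>x)\ \leq\ C\sum_{j:\,A_j>x}w_j\ell_j,\qquad \beta(3n)\ \leq\ C\sum_{j:\,\ell_j>n}w_j\ell_j.
$$
\end{lem}

\begin{proof}
Choose $\varepsilon>0$ with $\varepsilon\sum_{j\geq0}w_j\ell_j\leq1/4$. Independently for each $j\geq0$ and $t\in\bbz$, declare $(j,t)$ a \emph{proposal} with probability~$\varepsilon w_j$. It occupies the interval $\{t,\ldots,t+\ell_j-1\}$. Call it \emph{free} if no other proposal of at least the same length overlaps it.

For each $i\geq j$, at most $2\ell_i$ intervals of length~$\ell_i$ overlap a given interval of length~$\ell_j$. So, given that $(j,t)$ is a proposal, it is free with probability $\pi_j\geq1-2\varepsilon\sum_iw_i\ell_i\geq1/2$. We \emph{accept} a free proposal $(j,t)$ with probability $1/(2\pi_j)$, using an independent coin. Then each $(j,t)$ is accepted with probability $\varepsilon w_j/2$, and the accepted intervals are disjoint.

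On each accepted interval of length~$\ell_j$, let the process equal the coefficient sequence $(b_{j,i})_{0\leq i<\ell_j}$ of an independent copy of~$b_j$, multiplied by an independent fair sign. Let $X_t=0$ elsewhere. This defines a strictly stationary $\bbz$-valued process. Time~$0$ lies in an accepted interval of length~$\ell_j$ with probability $\varepsilon w_j\ell_j/2$, which gives the tail bound.

By Parseval's identity and \eqref{exact}, $\e X_0^2=\frac{\varepsilon}{2}M^2\int f\,d\lambda<\infty$. Conditioning on everything except the signs shows that $\e X_0=0$, and that pairs of times in different blocks do not contribute to the covariance. Therefore, for $l\geq0$,
$$
\e[X_0X_l]\ =\ \frac\varepsilon2\sum_{j\geq0}w_j\,\e\sum_ib_{j,i}\,b_{j,i+l}\ =\ \frac{\varepsilon M^2}{2}\int z^lf(z)\,d\lambda(z).
$$
So $(X_t)$ is a $\bbz$-model of~$f$.

For the mixing bound, attach all coins, signs and polynomials to the pairs $(j,t)$. Let $X^-$ be constructed from the pairs with $t\leq n$ only, and $X^+$ from those with $t>n$ only, keeping the same numbers~$\pi_j$. These two processes are independent. Let $\mathcal E$ be the event that some proposal covers two consecutive members of $0,n,2n,3n$. Such a proposal has length greater than~$n$, so $P(\mathcal E)\leq3\varepsilon\sum_{j:\,\ell_j>n}w_j\ell_j$.

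Suppose that $\mathcal E$ does not occur. A proposal meeting $(-\infty,0]$ then ends before~$n$, and all proposals overlapping it start before~$n$. Hence, $X_t=X_t^-$ for $t\leq0$. A proposal meeting $[3n,\infty)$ starts after~$2n$, and all proposals overlapping it start after~$n$. Hence, $X_t=X_t^+$ for $t\geq3n$. Thus, the joint law of $(X_t)_{t\leq0}$ and $(X_t)_{t\geq3n}$, and each of its two marginals, is within $P(\mathcal E)$ in total variation of the corresponding law for the independent pair $X^-,X^+$. It follows that $\beta(3n)\leq3P(\mathcal E)$.
\end{proof}

\subsection{Choice of the Weights}
\label{appWeights}
We complete the proofs by applying Lemma~\ref{lemPlace} with suitable weights.
\medskip

\emph{Sufficiency in Theorem~\ref{thmExistence}\,(3).} Under~(C), only the indices $j=0,1$ are used, and we take $w_1=1$. The process is bounded, and $\beta(3n)=0$ for $n\geq\ell_1$.
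\medskip

\emph{Sufficiency in Theorem~\ref{thmExistence}\,(2).} Under~(B), take $w_j=\exp(-2c_32^j)$. By Lemma~\ref{lemSquares} and \eqref{height}, the $A_j$ are bounded, so the process is bounded. The sum $\sum_{j:\,\ell_j>n}w_j\ell_j$ decays geometrically in~$n$, and hence so does~$\beta(n)$.
\medskip

\emph{Theorem~\ref{thmRate}\,(2).} Take $w_j=2^{-(a+1)j}$. Then $w_j\ell_j=\ell\,2^{-aj}$ for $j\geq1$, which gives $\beta(n)=O(n^{-a})$. By Lemma~\ref{lemSquares}, \eqref{height} and \eqref{exponent},
$$
A_j\ \leq\ C\,2^{(a-2s-1)j/2}\ =\ C\,2^{aj/k}.
$$
For $k=\infty$, the process is bounded. For $k<\infty$, the inequality $A_j>x$ implies $2^{-aj}<(C/x)^k$, and summing the geometric series gives $P(|X_0|>x)=O(x^{-k})$.
\medskip

\emph{Theorem~\ref{thmRate}\,(3).} Take $w_j=\exp(-2^j)$. Then $\beta(n)$ decays geometrically. The variance is finite for every admissible choice of weights, by Lemma~\ref{lemPlace}.
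\medskip

\emph{Sufficiency in Theorem~\ref{thmExistence}\,(1).} If (B) holds, use the process constructed for Theorem~\ref{thmExistence}\,(2). Otherwise, use the process constructed for Theorem~\ref{thmRate}\,(2) with $k=\infty$. Both are bounded and absolutely regular.\hfill$\square$

\end{document}
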